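# The Cost of Clustering Regions in Bandwidth Sharing for Real-Time Video

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ wireless operators with equal spectrum holdings that lend each other bandwidth to serve real-time video and repay it in kind across regions. George and Joseph suggested scaling their sharing policy by running it separately on clusters of regions. We study the worst-case loss of Quality of Experience (QoE) when each cluster has at most $k$ regions and must balance its own exchanges. The number of regions is large, and quality is measured from its value at zero bandwidth.

With the best clusters, the guaranteed fraction of the optimal QoE is exactly $k/m$ for $k\le m/2$. For two operators and $k\ge2$, it is exactly $1-(\sqrt k-\sqrt{k-1})^2$. For all $k>m/2$, the worst-case fraction lost is $(1+O(k^{-1/5}))(m-1)/(4k)$, uniformly in $m$. If clusters may be rotated over time, the same fractions hold for every client's QoE and timely delivery rate. We also find the exact worst-case loss for clusters chosen without knowledge of the traffic. For fixed $m$, it decays only as $k^{-1/2}$.

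## I. Introduction

Real-time video packets have deadlines, so an operator that is short of bandwidth in one region cannot wait for its load to drop. It can, however, borrow from a competitor in that region and repay elsewhere. George and Joseph [1] built a QoE maximization framework on this idea, in which the exchanges of each pair of operators must cancel when summed over time and over *all* regions. They proposed an online policy driven by sharing debts, and reported QoE improvements of up to 90%.

The sum over all regions ties the whole network to one set of debts. In discussing scalability, [1, Sec. V-B] suggests dividing a large network into clusters and applying the policy to each. The suggestion is not analyzed there. It has a cost, because bandwidth borrowed in a cluster must now be repaid in that cluster. The same restriction arises when regional units of the operators each insist on reciprocity.

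We ask how far this approach can go with the best clusters and the best policy inside each. The answer depends mainly on the ratio of the cluster size $k$ to the number of operators $m$. Let the number of regions grow first, and then let $k,m\to\infty$ with $k/m\to\kappa$. The worst-case fraction of QoE retained tends to

$$
\kappa\quad\text{for }\kappa\le\tfrac12,\qquad\qquad 1-\frac1{4\kappa}\quad\text{for }\kappa\ge\tfrac12 .
$$

### A. Main Contributions

All results assume equal holdings, divisible timeslots, exact long-run balance, quality functions that vanish at zero, and a large number of regions. Clusters need not be contiguous.

1. We prove a lower bound on the loss of every clustering and every policy (Theorem 1).
2. We construct clusters, using knowledge of the traffic, that attain this bound when $k\le m/2$ or $m=2$. In all other cases they attain it up to a factor $1+O(k^{-1/5})$ (Theorem 2). One fixed partition suffices for total QoE. Rotating among partitions protects every client's QoE and timely delivery rate.
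3. We determine the worst-case loss when clusters are chosen without knowledge of the traffic (Theorem 3). For two operators, such clusters need about 230 regions to match the guarantee of well-chosen clusters of ten.

### B. Organization of the paper

Section II covers related work and Section III gives the model. Section IV presents the clustered policy and the theorems. Section V evaluates the bounds, and Section VI concludes. Proofs are in the Appendix.

## II. Related Work

**On bandwidth sharing for real-time traffic:** The period-based traffic model goes back to [2]. Pairwise-balanced sharing was added to it in [3] and extended to QoE in [1]. The later work [4] makes coordination less frequent, but still balances across all regions. We know of no earlier bound on the cost of balancing within clusters.

**On balanced partitions:** Our problem reduces to dividing vectors in a simplex into small groups with nearly equal averages. Exact division of this kind is studied as complete mixability [5]. In economics, the principle that small groups realize almost all gains from cooperation is known as small group effectiveness [6]. After our reduction, a loss of *order* $m/k$ can be derived from the Beck–Fiala theorem [7] and its multicolour versions [8]. Such methods also give additive guarantees in group fair division [9], [10]. Bounds on the largest additive error do not give the constants here, which depend on the expected overflow and on which clients bear it.

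**On unbiased rounding:** We use a mean-preserving form of the Beck–Fiala iteration. Rounding of this type is known from the cube method [11] and from randomized iterated rounding [12]. We also use the Gram–Schmidt walk [13] and its covariance bound [14]. Lemma 2 is a flow version of the duality between contention resolution and correlation gaps [15]. The binomial calculation in Theorem 3 is of the kind used in [16]. To our knowledge, the new parts are the lower bound, the exact guarantees in Lemmas 4 and 5, and the overflow estimates for arbitrary subsets in Lemmas 6 and 8.

## III. System Model

We follow [1]. There are $m\ge2$ operators and $R$ regions. In each period $t$, each operator owns $T$ divisible timeslots in each region.

**Packet arrivals:** A client receives at most one packet at the start of a period, and the packet expires at the end of that period. The joint arrival process is stationary and ergodic. This includes independent, irreducible, aperiodic Markov arrivals, but independence is not needed.

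**Quality of Experience:** Client $n$ of operator $i$ in region $r$ is allotted $\tau^i_{r,n}(t)\ge0$ timeslots, and none if it has no packet. Its perceived quality is $Q^i_{r,n}(\tau^i_{r,n}(t))$, where $Q^i_{r,n}$ is continuous, nondecreasing and concave. Its QoE is the time average of this quality. Ratios of QoE require a fixed origin, so we normalize $Q^i_{r,n}(0)=0$.

**Timely delivery:** A client's timely delivery rate is the fraction of periods in which its quality reaches a positive threshold. The threshold may depend on the client.

### A. Bandwidth Sharing Model

Let $S_r^{j\to i}(t)$ be the number of operator $j$'s timeslots given to operator $i$ in region $r$, including the case $j=i$. A policy must satisfy

$$
S_r^{j\to i}(t)\ge0,\qquad \sum_i S_r^{j\to i}(t)\le T,\qquad \sum_n\tau^i_{r,n}(t)\le\sum_j S_r^{j\to i}(t). \tag{1}
$$

It is *balanced on* a set $C$ of regions if, for all $i,j$,

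$$
\frac1K\sum_{t=1}^K\sum_{r\in C}\big(S_r^{j\to i}(t)-S_r^{i\to j}(t)\big)\to0\quad\text{in probability as }K\to\infty. \tag{2}
$$

It is *globally balanced* if this holds for the set of all regions. That is the sharing constraint of [1] with zero tolerance.

We work with stationary randomized policies, in which each region's decisions have a law depending only on its own current arrivals. Time averages then equal expectations. This restriction is standard for long-run averages [17], and (1) couples only the variables of a single region. The proofs of our lower bounds apply equally to the time averages of arbitrary policies.

### B. Clustered Schemes

A *$k$-clustered policy* consists of a partition of the regions into clusters of size at most $k$ and a policy that is balanced on every cluster. A *$k$-clustered scheme* is a finite mixture of such policies, and its performance is the corresponding average. A scheme is implemented by rotating among its policies over long epochs.

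Some policy in any mixture has at least the mixture's total QoE. Rotation therefore matters only for guarantees to individual clients.

## IV. Clustered Allocation and Sharing Policy

We start from any globally balanced *reference policy*, for example one that maximizes total QoE subject to timely delivery requirements.

---

**Clustered Allocation and Sharing Policy**

1. Compute the mean share $x_{ri}$ of operator $i$ in region $r$, in units of $T$. Idle timeslots are apportioned so that $\sum_i x_{ri}=m$ and $\sum_r x_{ri}=R$ (Lemma 1).
2. Choose a distribution over cluster compositions (Lemma 4, 5, 6 or 8), and form clusters with these frequencies (Lemma 3).
3. Choose service probabilities $\phi_{ri}\in[0,1]$ (Lemmas 2 and 3) such that
$$
\sum_{r\in C}\phi_{ri}x_{ri}\le|C|\quad\text{for every cluster }C\text{ and operator }i. \tag{3}
$$
4. In each period, give operator $i$'s clients in region $r$ their reference allotments with probability $\phi_{ri}$, and nothing otherwise. Share timeslots as in Lemma 1.

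---

Step 4 multiplies each client's QoE and timely delivery rate by its $\phi_{ri}$. The task is to make every $\mathbb E\phi_{ri}$ large. A small average overload is not enough, since the overload could always fall on the most valuable clients.

### A. Optimality

Define

$$
\ell^-(m,k)=\begin{cases}1-k/m,& k\le m/2,\\[2pt] (m-1)\big(\sqrt k-\sqrt{k-1}\big)^2,& k>m/2.\end{cases} \tag{4}
$$

Let $\ell^+(m,k)=\ell^-(m,k)$ if $k\le m/2$ or $m=2$. Otherwise let

$$
\ell^+(m,k)=\min\left\{\frac{m}{2k},\ \frac{m+4\sqrt m}{4k-2\sqrt m},\ \frac{m-1}{4(k-m^2+1)}\right\}, \tag{5}
$$

where the last term is included only if $k\ge m^2$. In the theorems below, $m\ge2$, $k\ge1$ and $\eta>0$ are fixed. "Large $R$" means $R\ge R_0(m,k,\eta)$.

**Theorem 1.** *For every large $R$, there is a system with a globally balanced policy that delivers every packet, such that every $k$-clustered scheme*

- *obtains at most a fraction $1-\ell^-(m,k)+\eta$ of that policy's total QoE, and*
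- *leaves some client with timely delivery rate at most $1-\ell^-(m,k)+\eta$.*

**Theorem 2.** *For every large $R$, every system and every globally balanced reference policy, some $k$-clustered scheme gives each client at least a fraction $1-\ell^+(m,k)-\eta$ of both its reference QoE and its reference timely delivery rate. A single $k$-clustered policy obtains this fraction of the total QoE. Moreover, with an absolute implied constant,*

$$
\ell^+(m,k)\le\big(1+O(k^{-1/5})\big)\,\ell^-(m,k).
$$

The clusters in Theorem 2 depend on the traffic through the shares $x_{ri}$. The policy of [1] needs no traffic statistics, so we also consider clusters chosen without them. Let

$$
\ell^0(m,k)=\mathbb E\,(1-mB/k)_+,\qquad B\sim\mathrm{Bin}(k,1/m). \tag{6}
$$

**Theorem 3.** *For large $R$, a uniformly random partition into clusters of size $k$, with at most one smaller cluster, supports the per-client guarantee of Theorem 2 with $\ell^0$ in place of $\ell^+$. Conversely, suppose the law of the partition into clusters of size at most $k$ depends only on $m,k,R$. Then in some system the expected total QoE is at most a fraction $1-\ell^0(m,k)+\eta$ of the globally balanced optimum, whichever balanced policies the clusters use.*

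For fixed $m$, the central limit theorem gives $\ell^0\sim\sqrt{(m-1)/(2\pi k)}$, whereas $\ell^\pm\sim(m-1)/(4k)$.

## V. Performance Evaluation

The simulations in [1] use two operators, for which our results are exact. Table I evaluates (4) and (6).

**Table I.** Worst-case QoE loss for two operators and many regions

| Cluster size $k$ | 2 | 4 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| Best clusters | 17.2% | 7.2% | 2.6% | 1.3% | 0.5% |
| Clusters chosen without traffic knowledge | 25.0% | 18.8% | 12.3% | 8.8% | 5.6% |

Suppose global sharing improves the normalized total QoE of a large two-operator network by 90%. Well-chosen clusters of ten regions then guarantee an improvement of about 85%. Random clusters of ten guarantee about 67% in expectation.

These guarantees are fractions of total QoE. A small improvement over no sharing can be lost almost entirely, as the remark after the proof of Theorem 1 shows.

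## VI. Conclusion

In a large network with equal holdings, self-balancing clusters must be large relative to the number of operators to guarantee nearly all the QoE. The best clusters then lose about $(m-1)/(4k)$ of it in the worst case.

For $m\ge3$ and $k>m/2$, we have determined the loss only to leading order as $k\to\infty$. We do not know whether (4) is exact there. Our threshold $R_0$ in Theorem 2 is large and has not been optimized. Sharp bounds for few regions, or for contiguous clusters, remain open.

## Appendix

Lemmas 1–3 reduce the problem to sampling one cluster. Lemmas 4–8 provide the sampling rules. The theorems are proved at the end.

### A. Notation and simplifications

Let $\Delta=\{x\in\mathbb R_+^m:\sum_i x_i=m\}$, and let $\mathbf 1$ be the all-ones vector. A *population* is a finite set of types $a$, with vectors $x_a\in\Delta$ and probabilities $\pi_a>0$, such that $\sum_a\pi_ax_a=\mathbf 1$.

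A *cluster law* is a random vector $N=(N_a)$ of nonnegative integers with $|N|:=\sum_aN_a\le k$ and $\mathbb EN=s\pi$ for some $s>0$. Its possible values $\omega$ are called *patterns*, and $P(\omega)$ denotes their probabilities.

For an operator $i$ and a set $F$ of types, put $X_{i,F}=\sum_{a\in F}N_ax_{ai}$. The law has *overflow at most $\varepsilon$* if

$$
\mathbb E\,(X_{i,F}-|N|)_+\le\varepsilon\,\mathbb EX_{i,F}\qquad\text{for all }i,F. \tag{7}
$$

Equivalently, $\mathbb E\min(X_{i,F},|N|)\ge(1-\varepsilon)\mathbb EX_{i,F}$.

Several proofs round a vector $z\ge0$. A coordinate is *alive* if it is not an integer. Given a nonzero direction $\xi$ supported on alive coordinates, let $\delta_+$ and $\delta_-$ be the least positive numbers for which $z+\delta_+\xi$ and $z-\delta_-\xi$ have a new integer coordinate. A *step* moves to the first point with probability $\delta_-/(\delta_++\delta_-)$, and to the second otherwise. Steps preserve the mean, reduce the number of alive coordinates, and keep each coordinate between its floor and its ceiling.

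### B. Intermediate results

The first lemma removes the sharing variables.

**Lemma 1.** *Consider stationary allotments on a set $C$ that use at most $mT$ timeslots in each region and period. Put $u_{ri}=\mathbb E\sum_n\tau^i_{r,n}/T$. They extend to a policy balanced on $C$ if and only if $\sum_{r\in C}u_{ri}\le|C|$ for all $i$.*

*Proof.* By (1) and (2), a balanced policy satisfies

$$
T\sum_{r\in C}u_{ri}\le\sum_{r\in C}\sum_j\mathbb ES_r^{j\to i}=\sum_{r\in C}\sum_j\mathbb ES_r^{i\to j}\le|C|T .
$$

Conversely, let $g_i=|C|-\sum_{r\in C}u_{ri}\ge0$. The mean number of idle timeslots in $C$ is $T\sum_ig_i$. In each region and period, assign any idle timeslots to the operators in proportion to the $g_i$.

Let $Y_{ri}$ be operator $i$'s used plus assigned timeslots. Then $\sum_iY_{ri}=mT$ and $\sum_{r\in C}\mathbb EY_{ri}=|C|T$. Set $S_r^{j\to i}=Y_{ri}/m$. This satisfies (1), and $\sum_{r\in C}\mathbb ES_r^{j\to i}=|C|T/m$ for all $i,j$, which gives (2). ∎

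Apply this construction to the reference policy on all regions, and put $x_{ri}=\mathbb EY_{ri}/T$. Then $x_r\in\Delta$, $x_{ri}\ge u_{ri}$ and $\sum_rx_r=R\mathbf 1$. By Lemma 1, any partition and probabilities satisfying (3) give a clustered policy.

**Lemma 2.** *If a cluster law has overflow at most $\varepsilon<1$, there are $\phi_{ai}(\omega)\in[0,1]$ such that, for all $i$, $a$ and $\omega$,*

$$
\sum_{a'}\omega_{a'}\phi_{a'i}(\omega)x_{a'i}\le|\omega|,\qquad \mathbb E[N_a\phi_{ai}(N)]\ge(1-\varepsilon)\,\mathbb EN_a .
$$

*Proof.* Fix $i$ and build a network with the following arcs:

- from the source to type $a$, with capacity $(1-\varepsilon)x_{ai}\mathbb EN_a$;
- from type $a$ to pattern $\omega$, with capacity $P(\omega)\omega_ax_{ai}$;
- from pattern $\omega$ to the sink, with capacity $P(\omega)|\omega|$.

A cut whose source side contains exactly the types in $F$ has capacity at least

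$$
\sum_{a\notin F}(1-\varepsilon)x_{ai}\mathbb EN_a+\mathbb E\min(X_{i,F},|N|).
$$

By (7), this is at least the total capacity leaving the source. A maximum flow therefore saturates all source arcs. Let $\phi_{ai}(\omega)$ be the flow on $(a,\omega)$ divided by its capacity, or $1$ if the capacity is zero. ∎

The next lemma produces a partition of the actual regions. Even the few regions left over by rounding must be served, because they may carry most of the QoE.

**Lemma 3.** *Suppose every population has a cluster law with overflow at most $\varepsilon<1$. For large $R$ and any $x_1,\dots,x_R\in\Delta$ with average $\mathbf 1$, there are a random partition into clusters of size at most $k$ and random $\phi_{ri}\in[0,1]$ satisfying (3), with $\mathbb E\phi_{ri}\ge1-\varepsilon-\eta$ for all $r,i$.*

*Proof.* Put $\delta=\eta/2$, and divide $\Delta$ into $M=M(m,\delta)$ cells of $\ell_\infty$-diameter at most $\delta$. A cell containing $R_a>0$ regions becomes a type. Its probability is $\pi_a=R_a/R$, and its vector $x_a$ is the average of those regions' vectors. This is a population. Take its cluster law and apply Lemma 2.

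For each nonzero pattern $\omega$, create $\lfloor RP(\omega)/s\rfloor$ clusters with composition $\omega$. They have at most $R\,\mathbb EN_a/s=R_a$ places of type $a$. Fill these places uniformly at random with distinct regions of that type. At most $J=k(M+1)^k$ regions are left over.

Give a region of type $a$ placed in pattern $\omega$ the value $\phi_{ri}=\phi_{ai}(\omega)/(1+\delta)$. Since $x_{ri}\le x_{ai}+\delta$, condition (3) holds.

Give a leftover region of type $a$ the value $\phi_{ri}=\min(1,k/x_{ri})$. This is at least $\phi_{ai}(\omega)/(1+\delta)$ for every pattern containing type $a$, because $\phi_{ai}(\omega)x_{ri}\le k+\delta$. Thus rounding down the cluster counts does not reduce the expectation, and

$$
\mathbb E\phi_{ri}\ge\sum_\omega\frac{\omega_aRP(\omega)}{sR_a}\cdot\frac{\phi_{ai}(\omega)}{1+\delta}\ge\frac{1-\varepsilon}{1+\delta}.
$$

It remains to place the leftover regions. At least $(R-J)/k$ clusters were created. Dissolve $kJ$ of them, chosen uniformly and independently of the placement, and set $\phi=0$ on their regions. Join each leftover region to $k-1$ of these regions, so that (3) holds for its cluster. Any remaining regions become singletons.

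A given cluster is dissolved with probability at most $k^2J/(R-J)$, which is below $\eta/2$ for large $R$. ∎

For small clusters, we let distinct operators each nominate one region.

**Lemma 4.** *If $k\le m/2$, every population has a cluster law with overflow at most $1-k/m$.*

*Proof.* Choose $k$ distinct operators uniformly at random. Each chosen operator $j$ independently draws type $a$ with probability $\pi_ax_{aj}$. Let $N$ count the draws. Then $|N|=k$ and $\mathbb EN_a=(k/m)\sum_j\pi_ax_{aj}=k\pi_a$.

Fix $i,F$, and write $X=X_{i,F}$ and $f_a=x_{ai}1\{a\in F\}$. Put

$$
\theta=\sum_a\pi_af_a\le1,\qquad e_j=\sum_a\pi_ax_{aj}f_a,\qquad y=\sum_{j\ne i}e_j .
$$

Then $\mathbb EX=k\theta$, $e_i=\sum_a\pi_af_a^2$ and $e_i+y=m\theta$. Summing over ordered pairs gives $\sum_{j\ne j'}e_je_{j'}\le2e_iy+y^2\le2my$. Hence

$$
\mathbb EX^2=ke_i+\frac{k(k-1)}{m(m-1)}\sum_{j\ne j'}e_je_{j'}\le ke_i+\frac{2(k-1)}{m-1}\,ky\le m\,\mathbb EX .
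$$

The quantity $k(2X/m-X^2/m^2)$ is at most $k$. It is also at most $X$, since $2k\le m$. Taking expectations gives $\mathbb E\min(X,k)\ge(k/m)\mathbb EX$. ∎

For two operators, the cluster sizes come from Farey fractions.

**Lemma 5.** *If $m=2$ and $k\ge2$, every population has a cluster law with overflow at most $\varepsilon_k=(\sqrt k-\sqrt{k-1})^2$.*

*Proof.* The probability vectors on the types with $\sum_a\pi_ax_{a1}=1$ form a polytope whose vertices have at most two nonzero entries. Write $\pi=\sum_c\lambda_c\pi^c$ as a mixture of vertices. If $\pi^c$ has a cluster law with mean $s_c\pi^c$, mix these laws with weights proportional to $\lambda_c/s_c$. The result has mean proportional to $\pi$, and (7) is preserved. So it suffices to treat vertices.

A vertex with one type has $x_a=\mathbf 1$, and singletons have no overflow. Otherwise there is a high type with $x_{a1}=1+\alpha$ and a low type with $x_{a1}=1-\beta$, where $\alpha,\beta\in(0,1]$. The high type has probability $p=\beta/(\alpha+\beta)$. If $p$ is a fraction with denominator at most $k$, a single pattern is exactly balanced.

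Otherwise, let $p_0=e_0/d_0<p<p_1=e_1/d_1$ be the adjacent reduced fractions with denominators at most $k$. The standard properties of Farey neighbours are

$$
e_1d_0-e_0d_1=1,\qquad d_0+d_1>k .
$$

For $j=0,1$, let pattern $j$ have $d_j$ regions, of which $e_j$ are high. Mix the patterns so that pattern 1 contributes a fraction $\lambda=d_0d_1(p-p_0)$ of $s=\mathbb E|N|$. Then $\mathbb EN=s(p,1-p)$. Exchanging the operators reflects the fractions and gives the same law, so we only check operator 1.

Pattern 0 has no overflow. Pattern 1 has overflow $o=(\alpha+\beta)(p_1-p)$ per region. We claim that

$$
\lambda o\le\frac{d_0d_1(p-p_0)(p_1-p)}{\max(p,1-p)}\le\varepsilon_k . \tag{8}
$$

The first inequality holds because $\alpha+\beta=\beta/p=\alpha/(1-p)$. The middle expression is invariant under reflection, so for the second inequality assume $p>1/2$. Then $p_0\ge1/2$. The arithmetic–geometric mean inequality gives

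$$
\frac{(p-p_0)(p_1-p)}{p}=p_0+p_1-p-\frac{p_0p_1}{p}\le\big(\sqrt{p_1}-\sqrt{p_0}\big)^2. \tag{9}
$$

So the middle expression in (8) is at most $(\sqrt L-\sqrt{L-1})^2$, where $L=e_1d_0=e_0d_1+1$. It remains to check that $L\ge k$.

- If $e_1=1$, then $d_1=1$ and $L=d_0\ge k$.
- If $e_0=1$, then $d_0=2$ and $L=d_1+1\ge k$.
- Otherwise $L\ge2d_0$ and $L>2d_1$, so $L\ge d_0+d_1>k$.

This proves (8) for every $p$, and hence (7) when $F$ contains both types. The low type alone never overflows.

For the high type alone, put $w=1-\beta$. The expected overflow is $s\lambda(o-w(1-p_1))_+$, and the expected load is $s(1+\alpha)p=s(1-w(1-p))$.

If $p_1<1$, then $o(1-p)=\alpha(p_1-p)\le1/d_1\le1-p_1$. Thus $o-w(1-p_1)\le o(1-w(1-p))$, and (8) applies.

If $p_1=1$, then $d_0=k$, $p_0=1-1/k$ and $o=\alpha$. Since $\alpha\le(1-p)/p$, we have $\alpha/(1+\alpha)\le1-p$. By (9), the ratio of overflow to load is at most

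$$
\frac{k(p-p_0)(1-p)}p\le k\big(1-\sqrt{p_0}\big)^2=\varepsilon_k .\qquad∎
$$

The next rule is sharp when there are many operators. We analyze each operator at the moment the Beck–Fiala iteration stops protecting it.

**Lemma 6.** *For each integer $1\le d\le k$, every population has a cluster law with overflow at most*

$$
\frac{m+m/d+4(d-1)}{4(k-d+1)} .
$$

*Proof.* Put $s=k-d+1$ and $H=m(1+1/d)$, and start from $z=s\pi$. Call operator $i$ *heavy* if $\sum_{a\text{ alive}}x_{ai}>H$. With $\nu\ge1$ alive coordinates, fewer than $m\nu/H=\nu d/(d+1)$ operators are heavy.

Take a step that preserves $\sum_az_ax_{ai}$ for every heavy $i$. If $\nu>d$, require it also to preserve $\sum_az_a$. In that case fewer than $\nu-1$ operators are heavy. So there are always fewer than $\nu$ linear conditions, and a direction exists.

Repeat until $z$ is an integer vector $N$. Then $\mathbb EN=s\pi$. The sum of the coordinates equals $s$ until at most $d$ are alive, and afterwards it changes by less than $d$. Therefore $s-d+1\le|N|\le s+d-1=k$.

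Fix $i,F$, and condition on the history up to the first time at which $i$ is not heavy. The current point $z$ still satisfies $\sum_az_ax_{ai}=s$. Write

$$
X_{i,F}=A+Y,\qquad A=\sum_{a\in F}\lfloor z_a\rfloor x_{ai}.
$$

Then $0\le Y\le H$. Let $y$ be the conditional mean of $Y$, and put $\mu=A+y\le s$ and $g=s-A\ge y$.

If $g\ge H$, then $X_{i,F}\le s$. Otherwise $(Y-g)_+\le Y(H-g)/H$ by convexity. Also $y\le\mu g/s$, because $y(A+g)\le g(A+y)$. So, conditionally,

$$
\mathbb E(X_{i,F}-s)_+\le\frac\mu s\cdot\frac{g(H-g)}H\le\frac H{4s}\,\mu .
$$

Finally, $|N|\ge s-d+1$ implies $\min(X_{i,F},|N|)\ge\big(1-\frac{d-1}s\big)\min(X_{i,F},s)$. Averaging over the history gives (7) with $\varepsilon=H/(4s)+(d-1)/s$. ∎

For few operators we need the covariance bound for the Gram–Schmidt walk. The walk is from [13], and the bound and its argument are from [14]. We include the proof for an arbitrary starting point.

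**Lemma 7.** *Let $v_1,\dots,v_\nu\in\mathbb R^m$ have Euclidean norm at most $\gamma$, and let $z\in[0,1]^\nu$. There is a random $\hat z\in\{0,1\}^\nu$ with mean $z$ such that, for all $w\in\mathbb R^m$,*

$$
\mathbb E\Big\langle w,\sum_a(\hat z_a-z_a)v_a\Big\rangle^2\le\frac{\gamma^2\|w\|^2}4 .
$$

*Proof.* Let the *pivot* $p$ be the alive coordinate of largest index. A *phase* is a maximal run of steps with the same pivot. Before step $t\ge1$, let $V_t$ be the span of the vectors of the other alive coordinates, and let $V_0=\mathbb R^m$. These spaces decrease with $t$. Let $P_t$ be the orthogonal projection onto $V_t$.

Take a step in a direction $\xi$ with $\xi_p=1$ and $\sum_a\xi_av_a=h_t:=v_p-P_tv_p$. Let $\delta_t$ be the resulting change in the pivot. Continue until no coordinate is alive.

Put $c_t=\|P_{t-1}w\|^2-\|P_tw\|^2\ge0$. This is known before step $t$, and $\sum_tc_t\le\|w\|^2$. If the current phase began at step $t_0$, then $v_p\in V_{t_0-1}$. Hence $h_t\in V_{t_0-1}\cap V_t^\perp$, and

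$$
\langle w,h_t\rangle^2\le\gamma^2(c_{t_0}+\dots+c_t).
$$

Martingale increments are orthogonal, so the required second moment is

$$
\mathbb E\sum_t\delta_t^2\langle w,h_t\rangle^2\le\gamma^2\,\mathbb E\sum_{t'}c_{t'}\sum_{\substack{t\ge t'\\ \text{same phase}}}\delta_t^2 .
$$

Given the history before step $t'$, the mean of the inner sum is the conditional variance of the pivot's final value. That value is $0$ or $1$, so its variance is at most $1/4$. ∎

**Lemma 8.** *If $k\ge m^2$, every population has a cluster law with overflow at most $(m-1)/(4(k-m^2+1))$.*

*Proof.* Put $s=k-m+1$ and start from $z=s\pi$. While more than $m$ coordinates are alive, take steps that preserve $\sum_az_ax_a=s\mathbf 1$. They also preserve $\sum_az_a=s$. Condition on the resulting $z$.

Round the fractional parts of the alive coordinates by Lemma 7, with $v_a=x_a-\mathbf 1$ and $\gamma^2=m(m-1)$. The result $N$ has conditional mean $z$. Also $|N|<s+m$, so $|N|\le k$.

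Fix $i$, and let $w$ be the $i$th unit vector minus $\mathbf 1/m$. Then $\|w\|^2=(m-1)/m$ and $\langle w,v_a\rangle=x_{ai}-1$. Thus

$$
D:=\sum_aN_ax_{ai}-|N|=\sum_a(N_a-z_a)(x_{ai}-1)
$$

has mean zero and second moment at most $(m-1)^2/4$. It follows that $\mathbb ED_+=\frac12\mathbb E|D|\le(m-1)/4$.

Now fix $F$ and put $\mu=\sum_{a\in F}z_ax_{ai}$. At most $m$ coordinates are rounded, so

$$
X_{i,F}-|N|=\mu-s+\sum_a(N_a-z_a)\big(x_{ai}1\{a\in F\}-1\big)\le\mu-s+m(m-1).
$$

There is no overflow unless $\mu>k-m^2+1$. In that case the overflow is at most $D_+$, whose mean is at most $\mu(m-1)/(4(k-m^2+1))$. Averaging over $z$ gives (7). ∎

### C. Proof of Theorem 1

Let $p=1/m$ if $k\le m/2$, and $p=1-\sqrt{1-1/k}$ otherwise. In the second case,

$$
1/p=k+\sqrt{k(k-1)}\ge2k-1\ge m .
$$

So $p\le1/m$ in both cases. Put $h=\lfloor pR\rfloor$ and $c=h(m-1)/(R-h)\in[0,1]$.

Give $h$ *hot* regions the need $y_r=m$, and give the other regions the need $y_r=1-c$. Then $\sum_ry_r=R$. Only operator 1 has clients, one in each region of positive need. Each client has a packet in every period, quality function $Q_r(\tau)=\min(\tau/T,y_r)$ and threshold $y_r$. By Lemma 1, a globally balanced policy meets every need. It delivers every packet and has total QoE $R$.

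By Lemma 1 again, the QoE of a balanced cluster $C$ is at most the smaller of $|C|$ and its total need. If $C$ contains $j\ge1$ hot regions, its need exceeds $|C|$ by at least

$$
j(m-1)-(k-1)c\ge j\big[(m-1)-(k-1)c\big].
$$

Summing over clusters, every $k$-clustered policy loses at least

$$
h\big[(m-1)-(k-1)c\big]=\frac{(m-1)\,h\,(R-kh)}{R-h}. \tag{10}
$$

The same holds for mixtures. After division by $R$, (10) tends to $(m-1)p(1-kp)/(1-p)=\ell^-(m,k)$.

A scheme that gives every client delivery rate at least $\rho$ has total QoE at least $\rho R$. This proves the delivery bound. ∎

*Remark.* The quality functions can be made smooth and strictly increasing, to meet the assumptions of [1]. Approximate each $Q_r$ uniformly on $[0,mT]$ by such a concave function vanishing at zero, and keep the threshold at $y_rT$ timeslots. The QoE ratio changes arbitrarily little, and the delivery bound is unchanged.

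The same example with $h=1$ and $R\ge m$ has total QoE $R-(m-1)$ without sharing. By (10), clustering keeps at most a fraction $(k-1)/(R-1)$ of the improvement over no sharing.

### D. Proof of Theorem 2

Every population has a cluster law with overflow at most $\ell^+(m,k)<1$. For $k\le m/2$ this is Lemma 4, and for $m=2$, $k\ge2$ it is Lemma 5. The first two terms of (5) follow from Lemma 6 with $d=1$ and $d=\lceil\sqrt m/2\rceil$. The third is Lemma 8.

Apply Lemma 3 to the share vectors of the reference policy. By Lemma 1 and Step 4 of the policy, the resulting scheme multiplies each client's QoE and delivery rate by $\mathbb E\phi_{ri}\ge1-\ell^+-\eta$. Some policy in the mixture attains at least this fraction of the total QoE.

It remains to compare $\ell^+$ with $\ell^-$ when $m\ge3$ and $k>m/2$. Here $\ell^-\ge(m-1)/(4k)$. If $m\le k^{2/5}$, the third term of (5) gives $\ell^+/\ell^-\le1/(1-k^{-1/5})$. If $k^{2/5}<m<2k$, the second term gives

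$$
\frac{\ell^+}{\ell^-}\le\frac{m+4\sqrt m}{m-1}\cdot\frac{4k}{4k-2\sqrt m}=1+O(k^{-1/5}).\qquad∎
$$

### E. Proof of Theorem 3

Treat each region as its own type, and let $N$ be the indicator vector of a uniformly random set of $k$ regions. Then $X_{i,F}$ is a sum of $k$ draws without replacement from numbers in $[0,m]$ with some mean $\theta\le1$.

The expectation of a continuous concave function of this sum is at least its value under sampling with replacement [18, Thm. 4]. By Jensen's inequality, replacing each independent draw by a $\{0,m\}$-valued draw with the same mean cannot increase that expectation. Hence

$$
\mathbb E\min(X_{i,F},k)\ge\mathbb E\min(mB',k),\qquad B'\sim\mathrm{Bin}(k,\theta/m).
$$

Obtain $B'$ from $B\sim\mathrm{Bin}(k,1/m)$ by keeping each success with probability $\theta$. When $B>0$, concavity gives $\min(mB',k)\ge(B'/B)\min(mB,k)$. Therefore

$$
\mathbb E\min(X_{i,F},k)\ge\theta\,\mathbb E\min(mB,k)=(1-\ell^0)\,\mathbb EX_{i,F}.
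$$

Use the probabilities of Lemma 2 in every full cluster of the random partition, and set $\phi=0$ in the smaller cluster. Each full cluster is a uniformly random set of $k$ regions, so $\mathbb E\phi_{ri}\ge(1-k/R)(1-\ell^0)$. This proves the guarantee.

For the converse, choose $\lfloor R/m\rfloor$ hot regions uniformly at random. Give them clients as in Theorem 1, and leave the other regions empty. The globally balanced optimum is $m\lfloor R/m\rfloor$.

A cluster of size $c\le k$ with $J$ hot regions has QoE at most $\min(mJ,c)$. As $R\to\infty$, the law of $J$ tends to that of $B_c\sim\mathrm{Bin}(c,1/m)$. The quantity $\mathbb E\min(mB_c/c,1)$ is nondecreasing in $c$. This follows from Jensen's inequality, because a mean of $c+1$ independent, identically distributed variables is the average of its leave-one-out means.

The expected total QoE is therefore at most $(1-\ell^0+o(1))R$, uniformly over partitions. Since the partition is independent of the hot set, some fixed hot set satisfies the same bound. ∎
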